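# From MISO to MIMO: Limits on Noisy Compressive Sampling for Every Ensemble of a Given Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the support of an $L$-sparse vector in $\mathbb C^M$ from $N$ noisy measurements at signal-to-noise ratio $Q$, with $L=o(M)$. The channel argument of Akçakaya and Tarokh limits the rate $L\log(M/L)/N$ to the MISO capacity $\log(1+Q)$. We ask how random the measurement matrix must be to reach this limit. We show that no ensemble whose rows lie in a fixed subspace of dimension $K=O(N)$ reaches it. If $K/N\to\kappa>1$ and $Q$ exceeds an explicit constant, the best rate over all such ensembles is exactly the capacity per receive antenna of an $N\times K$ Rayleigh MIMO channel. In the other cases we give close bounds. In particular, the best single matrix that serves every signal loses one nat per measurement as $Q\to\infty$, even if it need only recover a fixed majority of the support.

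## I. Introduction

Let $x\in\mathbb C^M$ have $L$ non-zero entries, and suppose that we observe
$$y=Ax+n,\qquad n\sim\mathcal N_C(0,\nu^2I_N),$$
where $A$ is an $N\times M$ matrix known to the decoder. Akçakaya and Tarokh [1] fix $x$ and average the error probability over matrices with i.i.d. Gaussian entries. They show that a joint typicality decoder finds most of the support, or most of the energy, at constant signal power. Their converse treats the support as a message sent over a multiple input single output (MISO) channel. For vanishing distortion and $Q=\|x\|^2/\nu^2$, that argument gives
$$L\log(M/L)\le(1+o(1))\,N\log(1+Q).\tag{1}$$

The corollaries of [1] show that, for each signal, most matrices work. They do not provide one matrix for all signals. Between a single matrix and the i.i.d. ensemble lie the ensembles whose rows belong to a fixed $K$-dimensional subspace. Examples are rows sampled from a library of $K$ vectors, Gaussian rows with covariance of rank $K$, and a fixed front end with $K$ outputs followed by random mixing. We ask what replaces (1) for the *best* ensemble of this kind.

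Wainwright [2] and Aeron, Saligrama and Zhao [3] obtained scaling laws for support recovery. For the i.i.d. ensemble, bounds with sharp constants were proved in various regimes by Jin, Kim and Rao [4], Scarlett and Cevher [5], and Reeves, Xu and Zadik [6]. Lower bounds for arbitrary matrices appear in [3], [7], [8]. These use the average received power and do not go below the capacity in (1). The note [9] lists sharp constants for fixed non-orthogonal designs as open in the related estimation problem.

Lavrenko et al. [10] observed that the received power under a fixed matrix varies with the support. Dueck [11] showed that maximal and average error can lead to different capacities in multi-user channels. Our main contribution is a converse showing that the variation in received power cannot be designed away: every matrix attenuates an exponentially large family of sparse signals. We know of no earlier converse that improves the constant in (1) for all matrices.

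Section II states the results. Sections III and IV prove achievability and the converses, and Section V treats linear sparsity.

## II. Main Results

Logarithms are natural, $\nu=1$, and $\ell=\log(M/L)$. We consider sequences with $K\ge N$ and
$$L\to\infty,\qquad \ell\to\infty,\qquad \frac{L\ell}{N}\to\rho\in(0,\infty),\qquad \frac KN\to\kappa\in[1,\infty).$$
Note that $L=o(N)$. Fix constants $0<Q\le P$, put $\mu^2=Q/L$, and let
$$\mathcal X=\{x:\ \|x\|_0=L,\ \ |x_i|\ge\mu\text{ on }\operatorname{supp}x,\ \ \|x\|^2\le P\}.$$
A signal is *flat* if its non-zero entries are $\pm\mu$.

A decoder maps $(A,y)$ to a set $\mathcal J$ of $L$ indices. With $\mathcal I=\operatorname{supp}x$ and $\alpha,\gamma\in(0,1)$, the success criteria of [1] are:

- Error Metric 1: $\mathcal J=\mathcal I$.
- Error Metric 2: $|\mathcal J\cap\mathcal I|>(1-\alpha)L$.
- Error Metric 3: $\sum_{i\in\mathcal J}|x_i|^2>(1-\gamma)\|x\|^2$.

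An *ensemble of rank $K$* is a random matrix $A$, independent of $n$, with
$$\operatorname{rank}\mathbb E[A^*A]\le K,\qquad \mathbb E\|A\|_F^2\le(1+o(1))NM.$$
The second condition is the power normalization of [1]. A deterministic matrix has $K=N$. We write $p_{\rm err}$ for the supremum over $x\in\mathcal X$ of the failure probability, taken over $A$ and $n$.

For $0<\lambda\le1$ define
$$\Psi(\lambda)=\kappa(\lambda-1-\log\lambda)+\log(1+Q\lambda),$$
$$C_\kappa(Q)=\min_\lambda\Psi(\lambda),\qquad C^+_\kappa(Q)=\min_\lambda\max\{\Psi(\lambda),\ 2\kappa\log(1/\lambda)\}.$$

**Theorem 2.1 (Achievability for Error Metrics 2 and 3).** If $\rho<C_\kappa(Q)$, then for all $\alpha,\gamma$ there are an ensemble of rank $K$ and a decoder with $p_{\rm err}\to0$. If $K=N$, the matrix can be taken deterministic.

*Proof.* See Section III.

**Theorem 2.2 (Converse for every ensemble).** For every ensemble of rank $K$ and every decoder, under Error Metric 2,
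$$\liminf p_{\rm err}\ge1-\alpha-\frac{C^+_\kappa(Q)}{\rho}.$$
The bound holds for Error Metric 3 with $\gamma$ in place of $\alpha$, and for Error Metric 1 with $0$ in place of $\alpha$.

*Proof.* See Section IV-B.

**Corollary 2.3 (The threshold).**

1. For each $\kappa>1$ there is $Q_0(\kappa)<\infty$ such that $C_\kappa^+(Q)=C_\kappa(Q)$ for all $Q\ge Q_0(\kappa)$. In this range, $C_\kappa(Q)$ is the supremum of the rates at which arbitrarily small $\alpha$ or $\gamma$ can be achieved.
2. For all $\kappa$ and $Q$, we have $\log(1+Q-Q/\kappa)\le C_\kappa(Q)\le C_\kappa^+(Q)<\log(1+Q)$.
3. Both $C_1(Q)$ and $C_1^+(Q)$ equal $\log Q-1+O(Q^{-1/2})$ as $Q\to\infty$.

*Proof.* The function $\lambda\Psi'(\lambda)=\kappa(\lambda-1)+Q\lambda/(1+Q\lambda)$ is increasing. Hence $\Psi$ decreases up to a unique $\lambda_*\in(0,1)$ and increases afterwards. With $w=\kappa(1-\lambda_*)\in(0,1)$ we get
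$$Q=\frac{w}{(1-w)(1-w/\kappa)},\qquad C_\kappa(Q)=-\log(1-w)-\kappa\log(1-w/\kappa)-w.\tag{2}$$
Thus $C_\kappa^+=C_\kappa$ whenever
$$h(w):=-\log(1-w)+\kappa\log(1-w/\kappa)-w\ge0.$$
The function $h$ is convex, with $h(0)=0$ and $h'(0)=-1$. If $\kappa>1$, it tends to infinity as $w\to1$, so it has one positive root. Substituting this root in (2) defines $Q_0(\kappa)$ and proves part 1.

The first inequality of part 2 follows from $\lambda_*>1-1/\kappa$. For the last, note that $\Psi'(1)>0$ and take $\lambda$ slightly below $1$.

If $\kappa=1$, then $\Psi(\lambda)=\lambda-1+\log(Q+1/\lambda)\ge\log Q-1$. The choice $\lambda=2/\sqrt Q$ gives the upper bound in part 3. ∎

For a single matrix, the factor $1-\alpha$ that usually accompanies partial recovery can be removed.

**Theorem 2.4 (Strong converse for every matrix).** Let $\rho>C_1^+(Q)$ and $\alpha,\gamma<1/2$. There is $c>0$ with the following property. For any deterministic matrices with $\|A\|_F^2\le(1+o(1))NM$, any decoders, and all large $M$, some flat signal is recovered with probability at most $e^{-cN}$. This holds for each of the three metrics.

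*Proof.* See Section IV-C.

### A. Discussion of the Results

Equation (2) is the formula of Verdú and Shamai [12]. That is,
$$C_\kappa(Q)=\lim\frac1N\,\mathbb E\log\det\Big(I_N+\frac QK HH^*\Big),$$
where $H$ is $N\times K$ with i.i.d. $\mathcal N_C(0,1)$ entries. The rank of the ensemble therefore acts as a number of transmit antennas. The MISO limit (1) is approached if and only if $\kappa\to\infty$.

Numerically, $Q_0(2)\approx11.2$, and $Q_0(\kappa)$ tends to about $3.92$ as $\kappa\to\infty$. At $Q=12$ the optimal rates, in nats per measurement, are:

| Ensemble | Optimal rate |
|---|---|
| $\kappa\to\infty$ | $2.565$ |
| rank $2N$ | $2.323$ |
| one matrix | between $2.02$ and $2.06$ |

We do not determine the exact threshold when $\kappa=1$ or $Q<Q_0(\kappa)$. The term $2\kappa\log(1/\lambda)$ responsible for the gap arises only in Step 2 of Lemma 4.1. The converses also use both signs, so they do not cover classes of non-negative signals.

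## III. Achievability Proofs

### A. Notation

We write $x_S$ for the vector equal to $x$ on $S$ and zero elsewhere. Choose $\zeta\in(0,1)$ with
$$g:=C_\kappa(Q)-\rho/(1-\zeta)>0,$$
and put $N_2=\lceil\zeta N\rceil$, $N_1=N-N_2$ and $K_1=K-N_2$.

Let $G$ and $A_2$ have i.i.d. $\mathcal N_C(0,1)$ entries and sizes $K_1\times M$ and $N_2\times M$. Let $B$ consist of $N_1$ rows of an independent Haar unitary matrix of order $K_1$. If $K=N$, take $B=I$ instead. The matrix $A$ stacks $A_1=BG$ and $A_2$, giving observations $y_1$ and $y_2$. We will fix $G$ and $A_2$, leaving only $B$ random. Then
$$\mathbb E[A^*A]=(N_1/K_1)G^*G+A_2^*A_2$$
has rank at most $K$. Its trace is $(1+o(1))NM$ with probability tending to one.

**Lemma 3.1.** Let $H$ be an $R\times M$ standard complex Gaussian matrix, with $R$ of order $L\ell$. There are constants $0<a<b$ such that, with probability tending to one,
$$aR\|v\|^2\le\|Hv\|^2\le bR\|v\|^2\quad\text{whenever }\|v\|_0\le2L.$$

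*Proof.* For a unit vector $v$, the upper tail of $\|Hv\|^2/R$ at $s>1$ and its lower tail at $s<1$ are at most $e^{-R(s-1-\log s)}$. There are $e^{O(R)}$ supports, and on each a net of fixed precision has $e^{o(R)}$ points. Taking $s=b/4$ large on a $1/2$-net proves the upper bound. Taking $s=4a$ small on a $\sqrt{a/b}$-net then proves the lower bound. ∎

We use the same $a,b$ for $G$ and $A_2$.

For $x\in\mathcal X$, form $\tilde x$ by rounding real and imaginary parts away from zero to multiples of $1/(\ell\sqrt L)$. This preserves the support and the amplitude bound $\mu$, and $\|\tilde x-x\|=o(1)$. The set $\tilde{\mathcal X}$ of rounded vectors has $O(\ell)^{2L}=e^{o(N)}$ members on each support.

### B. Joint Typicality

**Definition 3.2.** A vector $x'\in\tilde{\mathcal X}$ is *$\delta$-typical* with $z\in\mathbb C^{N_1}$ if $e=z-A_1x'$ satisfies $\|e\|^2\le(1+\delta)N_1$ and
$$\frac{\|Gx'_S\|^2}{K_1}\le\frac{\|e+A_1x'_S\|^2}{N_1}-1+\delta\qquad\text{for every }S\subseteq\operatorname{supp}x'.$$

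With $S=\emptyset$ this is a two-sided test on the residual, as in [1]. The other sets $S$ compare the power of each part of the signal before and after the random projection.

**Lemma 3.3.** Fix $B$, $z$, and $v$ with $\|v\|^2=q>0$. The probability over $G$ that
$$\|z-A_1v\|^2\le(1+\delta)N_1\quad\text{and}\quad\frac{\|Gv\|^2}{K_1}\le\frac{\|z\|^2}{N_1}-1+\delta$$
is at most $\exp\{-N_1(C_{K_1/N_1}(q)-2\delta)\}$.

*Proof.* Let $r=\min\{q,\ \|z\|^2/N_1-1+\delta\}$. If $r\le0$, the event is null. Otherwise put $s=1/r-1/q\ge0$ and
$$V=\|z-A_1v\|^2+s\|Gv\|^2.$$
On the event, $V\le(1+\delta)N_1+K_1(1-r/q)$. Since $Gv\sim\mathcal N_C(0,qI)$,
$$\mathbb Ee^{-V}=(r/q)^{K_1}(1+r)^{-N_1}e^{-\|z\|^2/(1+r)}.$$
Also $\|z\|^2/(1+r)\ge(1-\delta)N_1$. With $\lambda=r/q$, Markov's inequality bounds the probability by
$$\exp\{2\delta N_1-K_1(\lambda-1-\log\lambda)-N_1\log(1+q\lambda)\}.\qquad∎$$

### C. Proof of Theorem 2.1

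Choose $\varepsilon>0$ with $(1+4b/a)\varepsilon<\min(\alpha,\gamma)Q$, and set $\delta=g\varepsilon/(4Q)$.

*Step 1: the true signal is typical.* Suppose $G$ satisfies Lemma 3.1, and fix $x\in\mathcal X$. With probability tending to one over $B$ and the noise, uniformly in $x$, we have $\|n_1\|^2/N_1=1+o(1)$ and
$$\frac{\|A_1\tilde x_S\|^2}{N_1}=\frac{\|G\tilde x_S\|^2}{K_1}+o(1),\qquad \langle n_1,A_1\tilde x_S\rangle=o(N)$$
for all $S\subseteq\operatorname{supp}x$. Indeed, a deviation of constant relative size has probability $e^{-\Omega(N)}$, by concentration of random projections [13] and the Gaussian tail bound. There are only $2^L=e^{o(N)}$ sets $S$.

All these vectors have norm $O(\sqrt N)$. Take a $\delta'\sqrt N$-net $\mathcal Y$ of a sufficiently large ball of radius $O(\sqrt N)$, and let $\tilde y\in\mathcal Y$ be nearest to $y_1$. For a small enough constant $\delta'$, the vector $\tilde x$ is then $\delta$-typical with $\tilde y$. Moreover, $|\mathcal Y|\le e^{c_1N_1}$ for a constant $c_1$.

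*Step 2: typical vectors concentrate on few columns.* We adapt the random coding argument for list decoding [14]. Fix an integer $m>c_1/\delta$. For a sequence $x^1,\dots,x^m\in\tilde{\mathcal X}$, let $v^i$ be the part of $x^i$ outside the supports of its predecessors. Call the sequence a *chain* if $\|v^i\|^2\ge\varepsilon$ for every $i$ and all its members are $\delta$-typical with a common point of $\mathcal Y$.

Fix that point, $B$, and $x^1,\dots,x^{i-1}$. Condition on the columns of $G$ used by these vectors. For each $k\le L$, the number of choices of $x^i$ with $\|v^i\|_0=k$ is at most
$$2^{mL}\binom Mk e^{o(N)}\le e^{k\ell+o(N)}.$$
Put $q=\|v^i\|^2$ and $\sigma=\min(1,q/Q)$. Then $\sigma\ge\max(k/L,\varepsilon/Q)$.

The function $C_\kappa(q)$ is concave and non-decreasing in $q$, vanishes at $q=0$, and is non-decreasing in $\kappa$. Hence
$$C_{K_1/N_1}(q)\ge\sigma C_\kappa(Q)-o(1).$$
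The columns used by $v^i$ have not been conditioned on, so Lemma 3.3 applies to $v^i$. The expected number of admissible $x^i$ is therefore at most
$$\exp\{-N_1(g\varepsilon/Q-2\delta-o(1))\}\le e^{-\delta N_1}.$$

The expected number of chains is thus at most $e^{(c_1-m\delta)N_1}\to0$. By Fubini's theorem we can fix $G$ and $A_2$, satisfying Lemma 3.1 and the power constraint, so that with probability tending to one over $B$ there is no chain.

*Step 3: the decoder.* Start with $T=\emptyset$. While some $x'$ typical with $\tilde y$ has $\|x'_{T^c}\|^2\ge\varepsilon$, add its support to $T$. By Steps 1 and 2, with probability tending to one this ends with
$$|T|\le mL,\qquad \|x_{T^c}\|^2\le\varepsilon+o(1).$$

Let $\hat x$ minimize $\|y_2-A_2v\|$ over vectors $v$ supported in $T$ with $\|v\|_0\le L$. Let $\Pi$ project onto the span of the columns of $A_2$ in $T$. Comparing $\hat x$ with $x_T$ gives
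$$\|A_2(\hat x-x_T)\|\le2\|\Pi n_2\|+2\|A_2x_{T^c}\|.$$
Since $T$ is independent of $n_2$ and $|T|=o(N)$, we have $\|\Pi n_2\|=o(\sqrt N)$ in probability. Lemma 3.1 now yields
$$\|\hat x-x\|^2\le(1+4b/a)\varepsilon+o(1)<\min(\alpha,\gamma)Q.$$
Output any $L$-set containing $\operatorname{supp}\hat x$. It misses fewer than $\alpha L$ entries of $x$ and less than $\gamma\|x\|^2$ of its energy. ∎

## IV. Proofs of Converses

### A. Every Matrix Attenuates Many Signals

Suppose $\Phi$ is $K\times M$ with $\|\Phi\|_F^2\le(1+o(1))KM$. By Markov's inequality, at least $M/(\ell+1)$ columns have squared norm at most $(1+o(1))K$. Call these columns *good*. Restricting to them, or to a fixed fraction of them, changes $\ell$ by a factor $1+o(1)$.

The proof of the next lemma uses Gaussian weights and positivity of a Fourier transform, tools familiar from the geometry of lattices [15].

**Lemma 4.1.** Let every column of the $K\times M$ matrix $\Phi$ have squared norm at most $(1+o(1))K$. Fix $\lambda\in(0,1)$ with $2\kappa\log(1/\lambda)<\rho$, and put $t=1/\lambda-1$. Then there are $\lambda'\in[0,\lambda+o(1)]$, a vector $s_0$, and a set $\mathcal F\subset\{0,\pm1\}^M$ of vectors of weight $L$, such that
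$$\|\Phi(s-s_0)\|^2\le\lambda'KL\quad\text{for all }s\in\mathcal F,\tag{3}$$
$$\log|\mathcal F|\ge L\ell-K\big(\log(1/\lambda)-t\lambda'\big)-o(K).\tag{4}$$

*Proof.* Set $L$ columns aside. It suffices to find, on the remaining columns, a family with a common weight at most $L$. A fixed vector on the reserved columns can then be added to every member and to $s_0$. Replacing $M$ by $M-L$, or $L$ by $L-1$, changes $L\ell$ by $o(K)$. We therefore keep the notation $M$ and assume that $L$ is even.

Let $\xi_1,\dots,\xi_L$ be independent and uniform on the $2M$ signed coordinate vectors. Put
$$u_i=\Phi\xi_i/\sqrt L,\qquad S_k=u_1+\dots+u_k,\qquad Z(t)=\mathbb Ee^{-t\|S_L\|^2}.$$
Let $\mathbb P_t$ be the law with density $e^{-t\|S_L\|^2}/Z(t)$, and let $m(t)=\mathbb E_t\|S_L\|^2$. We identify $\mathbb C^K$ with $\mathbb R^{2K}$.

*Step 1: an uncertainty principle.* We show that, for some $\theta=1+o(1)$ and every $t>0$,
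$$m(t)\le\frac{\theta K}{1+\theta t},\qquad Z(t)\ge(1+\theta t)^{-K}.\tag{5}$$

Let $U=S_{L/2}$ and $U'=S_{L/2}-S_L$. Under the original law they are independent and identically distributed, and $U-U'=S_L$. Define
$$\psi(z)=\mathbb Ee^{-2t\|z-U\|^2}.$$
With $\omega=z-(U+U')/2$, we have
$$2\|z-U\|^2+2\|z-U'\|^2=4\|\omega\|^2+\|S_L\|^2,\qquad \langle z-U,z-U'\rangle=\|\omega\|^2-\tfrac14\|S_L\|^2.$$
Under the weight $e^{-4t\|\omega\|^2}$, the mean of $\|\omega\|^2$ is $K/(4t)$. Writing $\psi^2$ and $\|\nabla\psi\|^2$ as expectations over $(U,U')$ therefore gives
$$\frac{\int\|z\|^2\psi^2}{\int\psi^2}=\frac{K+t\,\mathbb E_t\|U+U'\|^2}{4t},\qquad \frac{\int\|\nabla\psi\|^2}{\int\psi^2}=4t\,(K-t\,m(t)).$$
Heisenberg's inequality in $\mathbb R^{2K}$ states that the product of these ratios is at least $K^2$. Hence
$$\big(K+t\,\mathbb E_t\|U+U'\|^2\big)\big(K-t\,m(t)\big)\ge K^2.\tag{6}$$

The $u_i$ are exchangeable under $\mathbb P_t$. Put $d_1=\mathbb E_t\|u_1\|^2$ and $d_2=\mathbb E_t\langle u_1,u_2\rangle$. From $m(t)=Ld_1+L(L-1)d_2\ge0$ we get $-d_2\le d_1/(L-1)$. The vector $U+U'$ is a sum of the $u_i$ with equally many plus and minus signs, so
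$$\mathbb E_t\|U+U'\|^2=Ld_1-Ld_2\le\frac{L^2d_1}{L-1}\le\theta K.$$
Here $\theta=1+o(1)$ depends only on $L$ and the largest column norm. Substitution in (6) gives the first bound in (5). The second follows by integrating $(\log Z)'=-m$.

*Step 2: few columns are repeated.* Let $\chi\sim\mathcal N(0,2tI_{2K})$, and let $\varphi(\chi)=\mathbb E\cos\langle\chi,u_1\rangle$ be the characteristic function of $u_1$. It is real because $u_1$ is symmetric. Since $L$ is even, $Z(t)=\mathbb E|\varphi(\chi)|^L$. For every $v$ and $k\le L$, Hölder's inequality gives
$$\mathbb Ee^{-t\|S_k+v\|^2}=\mathbb E\big[\varphi(\chi)^ke^{i\langle\chi,v\rangle}\big]\le Z(t)^{k/L}.\tag{7}$$

Say that two positions $i,i'$ *collide* if $\xi_i=\pm\xi_{i'}$. There are at most $(eL^2/2j)^j$ ways to choose $j$ disjoint pairs of positions. Under the original law, the chosen pairs all collide with probability $M^{-j}$. Condition on these $2j$ positions and apply (7) to the others. This yields
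$$\mathbb P_t(\text{there are }j\text{ disjoint colliding pairs})\le\Big(\frac{eL\Delta}{2j}\Big)^j,\qquad \Delta=\frac LM Z(t)^{-2/L}.$$
By (5) and the hypothesis on $\lambda$,
$$\log\Delta\le-\ell\Big(1-\frac{2\kappa}{\rho}\log\frac1\lambda-o(1)\Big)\to-\infty.$$
Take $j=\lceil L\sqrt\Delta\rceil=o(L)$, and delete a maximal collection of disjoint colliding pairs, chosen by a fixed rule. With $\mathbb P_t$-probability tending to one, fewer than $2j$ positions are deleted. The remaining positions use distinct columns.

*Step 3: counting.* By (5), $m(t)\le(\lambda+o(1))K$. Apply Markov's inequality with a slack that tends to zero sufficiently slowly. With $\mathbb P_t$-probability at least $e^{-o(K)}$, we then have both $\|S_L\|^2\le(\lambda+o(1))K$ and fewer than $2j$ deleted positions.

Partition this event according to $\lceil\|S_L\|^2\rceil$ and the multiset of deleted vectors. The number of cells is at most
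$$O(K)\binom{2M+2j}{2j}=e^{o(K)},$$
so some cell has $\mathbb P_t$-probability at least $e^{-o(K)}$.

On that cell, write $\lceil\|S_L\|^2\rceil=\lambda'K$. Let $-s_0$ be the sum of the deleted vectors, and let $\mathcal F$ be the set of sums of the remaining vectors. These sums have a common weight and satisfy (3). The cell contains at least
$$(2M)^LZ(t)\,e^{t\lambda'K-o(K)}$$
sequences. Each $s\in\mathcal F$ determines the multiset $\{\xi_1,\dots,\xi_L\}$, so it arises from at most $L!\le L^L$ of them. Together with (5), this proves (4). ∎

### B. Proof of Theorem 2.2

We may assume $\rho>C_\kappa^+(Q)$. Both terms defining $C_\kappa^+$ decrease on $(0,\lambda_*]$. So the minimum is attained at some $\lambda\in[\lambda_*,1)$, and this $\lambda$ satisfies the hypothesis of Lemma 4.1.

Write $\mathbb E[A^*A]=(N/K)\Phi^*\Phi$ with $\Phi$ of size $K\times M$, and apply the lemma to its good columns. The function $z\mapsto\log(1+Qz)-\kappa tz$ is concave, and its derivative at $\lambda$ is $\Psi'(\lambda)\ge0$. It is therefore non-decreasing on $[0,\lambda]$. Since $t\lambda=1-\lambda$, inequality (4) gives
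$$\log|\mathcal F|-N\log(1+Q\lambda')\ge N\big(\rho-\Psi(\lambda)-o(1)\big)\ge N\big(\rho-C_\kappa^+(Q)-o(1)\big).\tag{8}$$

Let $X$ be uniform on the set $\mu\mathcal F$ of flat signals. This set depends on the law of $A$ only, so $X$ is independent of $A$. By (3),
$$\mathbb E\|A(X-\mu s_0)\|^2\le NQ\lambda'.$$
The Gaussian capacity bound and Jensen's inequality give
$$I(X;y\mid A)\le N\log(1+Q\lambda').$$

At most $e^{\alpha L\ell+O(L)}$ flat signals share more than $(1-\alpha)L$ indices with a given $L$-set, and $|\mathcal F|\le e^{L\ell+O(L)}$. By Fano's inequality,
$$H(X\mid y,A)\le(\alpha+p_{\rm err})L\ell+O(L).$$
The left sides of the last two displays add up to $\log|\mathcal F|$. Comparison with (8) proves the claim for Error Metric 2.

On flat signals, Error Metric 3 is Error Metric 2 with $\alpha=\gamma$. The claim for Error Metric 1 follows by letting $\alpha\to0$. ∎

### C. Proof of Theorem 2.4

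It suffices to treat Error Metric 2. A *block* is a set containing a fixed fraction of the good columns of $A$. For a block $\mathcal B$, let $\mathcal S_k(\mathcal B)$ be the set of flat vectors of weight $k$ supported in it. Decoders may be randomized.

*Step 1: exact guessing is hard on every block.* Apply Lemma 4.1 to the block, with $\Phi=A$ and $K=N$. Fix a small $\delta>0$. For $x\in\mu\mathcal F$, except with probability $e^{-\Omega(N)}$,
$$\|y-\mu As_0\|^2\le N(1+Q\lambda'+\delta),\qquad \|n\|^2\ge N(1-\delta).$$
The first ball has volume at most $(\pi e(1+Q\lambda'+\delta))^N$. On the second event, the noise density is at most $\pi^{-N}e^{-N(1-\delta)}$. Hence any rule guesses a uniform $x\in\mu\mathcal F$ with probability at most
$$e^{-\Omega(N)}+|\mathcal F|^{-1}e^{\delta N}(1+Q\lambda'+\delta)^N\le e^{-c_0N}.\tag{9}$$
By (8), we can take $c_0>0$ depending only on $\rho$ and $Q$.

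*Step 2: on every block, some weight is almost entirely unrecoverable.* Fix $\varepsilon\in(0,1/2)$ with $\rho\varepsilon<c_0/4$. Then fix $\eta>0$ and $c\in(0,1)$ with
$$\eta<(1/2-\alpha)\varepsilon,\qquad 10\sqrt c/\eta<c_0/4.$$
Call $k\in[\varepsilon L,L]$ *hard* if there is a prior on $\mathcal S_k(\mathcal B)$ under which every decoder finds $\eta L$ or more support indices with probability at most $e^{-cN}$. We claim that some $k$ is hard.

Suppose not. By the minimax theorem, for each such $k$ there is a decoder that finds $h=\lceil\eta L\rceil$ support indices with probability at least $e^{-cN}/2$, for every $x\in\mathcal S_k(\mathcal B)$. Let it choose a random $h$-subset of its output and assign random values $\pm\mu$. For each $x$, some fixed restriction $x^\flat$ of $x$ to $h$ support indices is then produced with probability at least
$$8^{-L}e^{-cN}/2\ge e^{-2cN}.$$

For $x\in\mathcal S_L(\mathcal B)$, put $x_0=x$ and $x_{i+1}=x_i-x_i^\flat$, stopping when the weight falls below $\varepsilon L$. There are at most $1/\eta$ rounds.

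We guess $x$ as follows. In round $i$, subtract the contribution of the earlier guesses from $y$. Add $\tau z_i$, where $\tau=c^{1/4}$ and $z_i\sim\mathcal N_C(0,I_N)$ is fresh, and apply the rule for weight $L-ih$. After the last round, guess the remainder uniformly at random.

Let $f_i(w)\in[0,1]$ be the probability that the rule outputs $x_i^\flat$ on input $Ax_i+w$. Then $\mathbb Ef_i(n)\ge e^{-2cN}$. By Jensen's inequality, all rounds succeed with probability
$$\mathbb E_n\prod_i\mathbb E_zf_i(n+\tau z)\ge\exp\sum_i\mathbb E_n\log\mathbb E_zf_i(n+\tau z).\tag{10}$$

To bound each term we use Borell's reverse hypercontractive inequality [16], following its use for converses in [17]. For independent standard Gaussian vectors $n,z$, for $f\ge0$ and $0<p<1$, it states that
$$\mathbb E_n\log\mathbb E_zf\big(\sqrt{1-p}\,n+\sqrt p\,z\big)\ge\frac1p\log\mathbb Ef(n)^p.$$
Take $p=\tau^2/(1+\tau^2)$ and $f(w)=f_i(\sqrt{1+\tau^2}\,w)$, so that $f^p\ge f$. The Cauchy–Schwarz inequality gives
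$$(\mathbb Ef_i(n))^2\le\mathbb Ef(n)\Big(\frac{(1+\tau^2)^2}{1+2\tau^2}\Big)^N\le e^{cN}\,\mathbb Ef(n).$$
Hence $\mathbb Ef(n)\ge e^{-5cN}$, and each term of the sum in (10) is at least $-10\sqrt c\,N$.

The final guess is correct with probability at least $e^{-\varepsilon L\ell-O(L)}$. So for large $M$, every $x\in\mathcal S_L(\mathcal B)$ is guessed with probability at least $e^{-c_0N/2}$. This contradicts (9).

*Step 3: combining blocks.* Divide the good columns into $\lceil1/\varepsilon\rceil+1$ blocks of nearly equal size, and choose a hard weight for each block but the last. Some of these weights have a sum in $(L/2,L]$. Indeed, either one of them exceeds $L/2$, or we can add them one at a time until their sum does. At most $1/\varepsilon$ weights are used.

Add independent draws from the corresponding priors, and complete the weight to $L$ with a fixed flat vector on the last block. A decoder for this sum gives a decoder for each random part, since the other parts can be simulated. Except with probability $\varepsilon^{-1}e^{-cN}$, it therefore finds fewer than
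$$(\eta/\varepsilon+1/2)L<(1-\alpha)L$$
support indices. Some flat signal has success probability at most this average. Decreasing $c$ completes the proof. ∎

## V. Linear Regime

The results carry over to the regime $M=\beta L$ of [1] when $\beta$ is large.

**Corollary 5.1.** Fix $Q,P,\kappa,\rho,\alpha$ and $\varepsilon>0$. Let $M=\lceil\beta L\rceil$, $N=\lceil L\log\beta/\rho\rceil$ and $K=\lceil\kappa N\rceil$. There are $\beta_0,L_0$ such that the following hold under Error Metric 2 whenever $\beta\ge\beta_0$ and $L\ge L_0$.

1. If $\rho<C_\kappa(Q)$, some ensemble of rank $K$ with $\mathbb E\|A\|_F^2\le(1+\varepsilon)NM$ has a decoder with $p_{\rm err}\le\varepsilon$.
2. For every ensemble of rank $K$ with $\mathbb E\|A\|_F^2\le NM$, every decoder has $p_{\rm err}\ge1-\alpha-C_\kappa^+(Q)/\rho-\varepsilon$.

*Proof.* A sequence of counterexamples with $\beta,L\to\infty$ would contradict Theorem 2.1 or Theorem 2.2. ∎
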